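# Exponential Locality and Expected Linear-Time Minimization in Salt-and-Pepper Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-phase methods restore the pixels hit by salt-and-pepper noise by minimizing an $\ell_1$ data term plus a regularization term with a potential such as $|t|^\alpha$, $1<\alpha<2$. This potential has unbounded curvature, so the usual theory gives neither a linear rate of convergence nor exponential decay of the interaction between pixels. We assume that the corrupted pixels are detected exactly, and that each is black or white independently and with equal probability. The image and the corrupted set are arbitrary. For the four-neighbor functional, we prove that the expected sensitivity of a restored pixel to the values at distance $r$ decays exponentially in $r$. We deduce that a relaxation over adaptive windows restores $n$ corrupted pixels to accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ expected operations, provided some pixel is clean. The constants depend only on the potential and the regularization parameter, and not on the noise level.

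## 1 Introduction

Salt-and-pepper noise replaces some pixels of an image by the darkest or the brightest gray level. The two-phase method of Chan, Ho and Nikolova [7] first detects these pixels. It then restores them by minimizing a functional of the type introduced by Nikolova [17], and it gives good results at noise levels as high as 90%. The minimizer is computed by relaxation, one pixel at a time. For the potential $|t|^\alpha$, the same authors [6] found initial guesses from which Newton's method solves each of the resulting scalar equations.

The cost of the whole minimization was left open. In the salt-and-pepper experiments of [6], a scalar equation takes at most 9 Newton steps, but the relaxation takes 117 to 290 sweeps. The difficulty is that the curvature of $|t|^\alpha$ is infinite at zero. Two neighbors with equal gray levels are rigidly coupled, and a path of such pixels carries a small perturbation almost undamped over any distance.

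There has been much work on related minimization problems. For the $|t|^\alpha$ energy on a graph with boundary values, Amir, Nazarov and Peres [3] observed that relaxation can need on the order of $\varepsilon^{-(2-\alpha)/(\alpha-1)}$ steps to reach accuracy $\varepsilon$. Gan, Peres and Zuo [11] proved upper bounds that are polynomial in $1/\varepsilon$ and in the size of the graph. The Newton methods of [9, 15] for $p$-Laplace problems converge globally, but the evidence for their small iteration counts is experimental. Network flow methods solve convex problems of this type on sparse graphs with $n$ vertices to high accuracy in time $n^{1+o(1)}$ [8]. For linear costs the overhead has recently been reduced to a power of $\log n$ [21].

A cost per pixel that does not grow with the image can be obtained when the minimizer depends only locally on the data. Exponential decay of sensitivity is known for well-conditioned problems [19, 20], but those results need an upper bound on the Hessian. Locality is also clear at low noise levels, where the corrupted pixels form small clusters. Neither argument applies to $|t|^\alpha$ above the percolation threshold, which is about 59% noise.

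In this paper we prove locality at all noise levels. We assume exact detection, four-neighbor differences, and independent, equally likely salt and pepper. The potential may be $|t|^\alpha$ with $1<\alpha\le2$, or any other potential satisfying A2 below. For every image and every corrupted set we show the following, with constants that depend only on the potential and the regularization parameter.

- The expected sensitivity of a restored pixel to the values beyond distance $r$ is at most $Ce^{-cr}$. Nearly constant patches of restored pixels, the cause of stair-case effects, have diameters with exponential tails (Theorem 9).
- If some pixel is clean, a deterministic algorithm restores the $n$ corrupted pixels with maximum error $\varepsilon$ in $O(n\log(1/\varepsilon))$ expected operations (Theorem 11). This is a constant amount of work per pixel and per binary digit.

To our knowledge, no bound linear in $n$ and logarithmic in $1/\varepsilon$ was known for $|t|^\alpha$ at high noise levels. Unlike the bounds in [8, 21], ours is an average over the noise.

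The proof relies on the $\ell_1$ data term, which later work often omits [5]. This term exerts a random force $\pm1$ on each corrupted pixel. We show that a flat path determines the forces on the path itself and also on many pixels along one side of it. Together these constraints are just enough to outweigh the number of paths.

There are two precedents. Nikolova [18] showed that smooth regularization produces constant regions only for a negligible set of data. That does not cover impulse noise, whose data form a finite set. Ding and Xia [10] and Aizenman, Harel and Peled [2] proved exponential decay in the planar Ising model with a Gaussian random field. They use small shifts of the field, which are not available here. Our path counting and coarse graining follow the standard pattern of Peierls arguments.

The paper is organized as follows. In §2 we recall the functional and state our assumptions. Locality is proved in §3, and the algorithm is given in §4. In §5 we show that exponential decay is the best possible, and that it fails for some noise patterns. Conclusions are drawn in §6.

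## 2 Review of the Restoration Phase

### 2.1 The functional

Let $\Omega=\{1,\dots,M\}\times\{1,\dots,N\}$ be the set of pixels, and scale the dynamic range to $[0,1]$. We write $a\sim b$, and call $\{a,b\}$ an edge, if $a,b\in\Omega$ are horizontal or vertical neighbors. A *path* is a sequence of distinct pixels joined by edges. Distances are measured in the maximum norm, and
$$B_r(a)=\{b\in\Omega:\|b-a\|_\infty\le r\}$$
is the *window* of radius $r$ about $a$. If $B_r(a)\ne\Omega$, then no window of radius at most $r/2$ equals $\Omega$.

Let $y$ be the observed image and $\mathcal N\subset\Omega$ the set of corrupted pixels. The other pixels are *clean*. The restored image $\hat x$ of [6, 7] minimizes
$$F(u)=\sum_{a\in\mathcal N}|u_a-y_a|+\beta\sum_{\{a,b\}:\,a\sim b}\varphi(u_a-u_b)\qquad\text{subject to } u=y \text{ on }\Omega\setminus\mathcal N, \tag{1}$$
where $\beta>0$. We make two assumptions throughout.

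**A1.** The set $\mathcal N$ and the clean values $y_a\in[0,1]$ are fixed and arbitrary. The values $y_a$, $a\in\mathcal N$, are independent, and each equals $1$ (salt) or $0$ (pepper) with probability $1/2$.

**A2.** The potential $\varphi$ is even, $C^1$, and strongly convex on bounded intervals. Its derivative is locally Lipschitz on $\mathbb R\setminus\{0\}$.

The usual noise model, at any level, reduces to A1 by conditioning on $\mathcal N$. If the true image avoids the values $0$ and $1$, then $\mathcal N$ can be read off from $y$. All the potentials listed in [6] satisfy A2.

Put $\psi=\beta\varphi'$. By A2 there are $\mu>0$ and a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$\mu(s-t)\le\psi(s)-\psi(t)\le\omega(s-t),\qquad -1\le t\le s\le1 .$$
For each $\eta>0$ there is also a $K_\eta$ such that $|\psi(s)-\psi(t)|\le K_\eta|s-t|$ whenever $s,t\in[-1,1]$ and $|s|\ge\eta$. All constants and all rates of convergence below depend only on $\psi$ and on the parameters explicitly named.

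### 2.2 Local solutions

Call $u\in[0,1]^\Omega$ *admissible* if $u=y$ on the clean pixels. An admissible $u$ is a *solution on* $A\subset\Omega$ if $F(u)$ cannot be decreased by changing $u$ on $A\cap\mathcal N$.

Truncation to $[0,1]$ does not increase $F$. Hence any admissible values outside $A$ extend to a solution on $A$. By strict convexity of $\varphi$, the extension is unique unless $A\cap\mathcal N=\Omega$.

Define
$$\xi_u(a)=\sum_{b\sim a}\psi(u_a-u_b).$$
An admissible $u$ is a solution on $A$ exactly when, for all $a\in A\cap\mathcal N$,
$$|\xi_u(a)|\le1,\qquad\text{and}\qquad \xi_u(a)=2y_a-1\ \text{ if } u_a\ne y_a. \tag{2}$$
The equality in (2) is the scalar equation studied in [6]. A solution on $A$ is a solution on every subset of $A$, and the set of solutions on $A$ depends only on the noise in $A$.

For admissible $u$ and $v$ we always write
$$w=u-v,\qquad J(a,b)=\psi(u_a-u_b)-\psi(v_a-v_b),$$
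and $w^+=\max(w,0)$. Note that $w=0$ on the clean pixels. Three facts follow from the bounds on $\psi$ and from (2).

**F1.** $J(a,b)=-J(b,a)$. If $w_a\ge w_b$, then $\mu(w_a-w_b)\le J(a,b)\le\omega(w_a-w_b)$.

**F2.** If $|u_a-u_b|\ge\eta$, then $|J(a,b)|\le K_\eta|w_a-w_b|$.

**F3.** If $u$ and $v$ are solutions on $\{a\}$ for the same value of $y_a$, and $w_a>0$, then $\sum_{b\sim a}J(a,b)\le0$.

They give the usual maximum principle.

**Lemma 1.** *Let $u,v$ be solutions on $A\ne\Omega$ for the same noise in $A$. If $a\in A$ and $w_a>0$, then there is a path from $a$ to $\Omega\setminus A$ on which $w\ge w_a$.*

*Proof.* Let $S$ be the connected component of $a$ in $\{w\ge w_a\}$, and suppose $S\subset A$. Sum F3 over $S$. The edges inside $S$ cancel, so the sum of $J$ over the edges leaving $S$ is nonpositive. But there is at least one such edge, and $J>0$ on each of them by F1. $\square$

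For $B_r(a)\ne\Omega$, define the *sensitivity*
$$\Lambda_r(a)=\sup\frac{|u_a-v_a|}{\max_{b\notin B_r(a)}|u_b-v_b|}, \tag{3}$$
where the supremum is over all pairs of distinct solutions on $B_r(a)$. Put $\Lambda_r(a)=0$ if there is no such pair or if $B_r(a)=\Omega$. By Lemma 1, $\Lambda_r(a)\le1$. The outside values in (3) may depend on the noise, and their difference may be arbitrarily small. Both features are needed in §4.

## 3 Exponential Locality

We will prove in Theorem 9 that $\mathbb E\Lambda_r(a)\le Ce^{-cr}$. We first show that distant values have a small effect in absolute terms. We use this to rule out long flat paths, and then obtain a contraction for perturbations of every size.

### 3.1 A weak form of locality

Given an integer $L\ge1$, call the pixels in $(1,1)+L\mathbb Z^2$ *nodes*. The *cells* $\Omega\cap(z+[0,L)^2)$ of the nodes $z$ partition $\Omega$. The node of a pixel is the node of the cell containing it. A *chain* is a sequence of distinct nodes in which consecutive nodes are at distance at most $3L$.

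A path from $a$ to $\Omega\setminus B_r(a)$ yields a chain if we list the nodes of its pixels and erase loops. This chain starts at the node of $a$, has steps of length $L$, and has more than $r/L$ nodes.

**Lemma 2.** *Suppose each node $z$ is declared good or bad according to the noise in $B_{3L}(z)$, and is bad with probability at most $\varepsilon_0=196^{-338}$. Fix a node $z_0$ and $n\ge1$. With probability at least $1-2^{-n}$, every chain of $n$ nodes starting at $z_0$ contains at least $n/2$ good nodes.*

*Proof.* There are at most $49^n$ such chains, and each has $2^n$ subsets. Any set of at least $n/2$ nodes contains at least $n/338$ nodes at mutual distances greater than $6L$, and these are bad independently. So the probability of failure is at most $(98\,\varepsilon_0^{1/338})^n=2^{-n}$. $\square$

Fix an integer $k$ with $k+1>4\psi(1)$. A window of radius $k$ is an *anchor* if it contains a clean pixel or consists entirely of salt.

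**Lemma 3.** *If $u,v$ are solutions on an anchor, then $w\le0$ at some pixel of the anchor. The probability that a window $B_L(z)\ne\Omega$ contains no anchor tends to $0$ as $L\to\infty$.*

*Proof.* At a clean pixel $w=0$. So let the anchor $B$ consist of salt. At most $4|B|/(k+1)$ edges leave $B$, and hence
$$\sum_{a\in B}\xi_v(a)\le \frac{4\psi(1)|B|}{k+1}<|B|.$$
By (2), $v_a=1$ for some $a\in B$, and there $w_a\le0$.

A window $B_L(z)\ne\Omega$ contains $\lfloor L/(2k+1)\rfloor$ disjoint windows of radius $k$. Each is independently an anchor with probability at least $2^{-(2k+1)^2}$. $\square$

**Lemma 4.** *For each $\theta>0$ there are $c,D_0>0$ with the following property. If $D\ge D_0$ and $B_D(a)\ne\Omega$, then with probability at least $1-e^{-cD}$, any two solutions on $B_D(a)$ satisfy $|u_a-v_a|\le\theta$.*

*Proof.* Call a node $z$ good if $B_L(z)$ contains an anchor. By Lemma 3, we can fix $L$ so that Lemma 2 applies when $D\ge2L$. Assume the event of Lemma 2 for the node of $a$ and $n=\lfloor D/(4L)\rfloor$. By symmetry, it suffices to derive a contradiction from $w_a>\theta$ when $D$ is large.

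Let $G(r)$ be the sum of $(w_b^+-w_{b'}^+)^2$ over the edges $\{b,b'\}$ inside $B_r(a)$. Lemma 1 gives a path that leaves $B_D(a)$ and on which $w>\theta$. Among the first $n$ nodes of its chain, at least $n/2$ are good. For each of these, $B_L(z)$ lies in $B_{\lfloor D/2\rfloor}(a)$ and contains both a pixel with $w>\theta$ and a pixel with $w\le0$. It therefore contains an edge across which $w^+$ changes by at least $\theta/(4L)$. An edge belongs to at most nine of these windows. Hence, for some $c_1=c_1(\theta)>0$,
$$G(\lfloor D/2\rfloor)\ge c_1D. \tag{4}$$

For $r<D$, multiply F3 at $b$ by $w_b^+$ and sum over $b\in B_r(a)$. By F1,
$$\mu G(r)\le\sum_{b\in B_r(a),\ b'\notin B_r(a),\ b\sim b'}w_b^+J(b',b).$$
There are at most $12D$ terms on the right. A term is positive only if $w_{b'}>w_b>0$, and then it is at most $\omega(w^+_{b'}-w^+_b)$. Put $\zeta=\mu c_1/24$, and choose $C_1$ so that $\omega(s)\le\zeta+C_1s^2$ on $[0,1]$. Then
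$$\mu G(r)\le\tfrac12\mu c_1D+C_1\big(G(r+1)-G(r)\big).$$
Together with (4), this gives $G(r+1)\ge(1+\mu/(2C_1))\,G(r)$ for $\lfloor D/2\rfloor\le r<D$. Thus $G(D)$ is exponentially large in $D$, which contradicts $G(D)\le2(2D+1)^2$. $\square$

### 3.2 Flat paths

A path is *induced* if no two of its nonconsecutive pixels are neighbors. A pixel of an induced path is *straight* if the path enters and leaves it in the same direction. The two lattice points on either side of a straight pixel are its left and right *flanks*. They do not lie on the path. Flanks outside $\Omega$ are ignored.

In a window $B_r(q)$, the pixels at distance $r$ from $q$ form the *rim*, and the others are *interior*. A *crosscut* is an induced path in $\mathcal N$ that passes through $q$, has both ends on the rim, and is otherwise interior. By the Jordan curve theorem, a crosscut divides the open square $q+(-r,r)^2$ into a left and a right component. Interior left flanks lie in the first component and interior right flanks in the second. No edge joins the two components.

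The next lemma is the main step. It says that approximate values of a solution on a crosscut and on the rim determine the noise both on the crosscut and beside it, once the remaining noise is known.

**Lemma 5.** *There is a $\delta_1>0$ with the following property. Let $P$ be a crosscut of $B_r(q)$. Let $Z\subset\mathcal N$ be a set of interior flanks of $P$, all left or all right, that does not contain $1000$ consecutive pixels of a row or column. Let $u$ and $v$ be solutions on $B_r(q)$ for noise patterns $y$ and $y'$ that can differ only at interior pixels of $P\cup Z$. Suppose that*
$$0<u,v<1\ \text{ on }P,\qquad |u-v|\le\delta_1\ \text{ on $P$ and on the rim}.$$
*Then $y=y'$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta_1\to0$. We write $o(1)$ for quantities that tend to zero along it, and discard finitely many of its terms when needed. We may assume that $Z$ consists of left flanks. Put $W=\max_{B_r(q)}|w|$.

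We first bound $W$ from below. Take an interior pixel $a$ at which the patterns differ, say $y_a=1$ and $y_a'=0$. If $u_a<1$ then $\xi_u(a)=1$, and if $u_a=1$ then $\xi_u(a)\ge0$. Similarly, $\xi_v(a)=-1$ if $v_a>0$, and $\xi_v(a)\le0$ if $v_a=0$. So either $w_a=1$, or
$$1\le\xi_u(a)-\xi_v(a)\le4\omega(2W).$$
Hence $W\ge W_0$ for a constant $W_0>0$.

Exchanging $u$ and $v$ if necessary, assume that $W$ is the maximum of $w$. Lemma 1, applied to the interior pixels outside $P\cup Z$, shows that this maximum is attained in $Z$. Applied to the pixels of the right component, for both $w$ and $-w$, it shows that $|w|\le\delta_1$ there. In particular, $|w|\le\delta_1$ at all right flanks.

*Claim.* Let $z\in Z$ be the left flank of the straight pixel $a$, and suppose $w_z=W-o(1)$. Then $w_b=W-o(1)$ at every neighbor $b\ne a$ of $z$.

Indeed, every neighbor of $a$ other than $z$ lies on $P$ or is a right flank. So $J(a,b)=o(1)$ for these neighbors $b$. By (2),
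$$\sum_{b\sim a}J(a,b)=\xi_u(a)-\xi_v(a)\in\{-2,0,2\}.$$
Since $J(z,a)\ge\mu W_0-o(1)$, we must have $J(z,a)=2+o(1)$. On the other hand, (2) gives $\sum_{b\sim z}J(z,b)\le2$. Each term of this sum is at least $-o(1)$, because $w_b\le W$. Therefore $J(z,b)=o(1)$ for $b\ne a$, and the claim follows from F1.

Now let $z$ and $a$ be as in the claim, and let $e$ be the direction of $P$ at $a$. Since $\Omega$ is a rectangle containing $z$ and $a+e$, it contains $z+e$. By the claim, $w_{z+e}=W-o(1)$. So $z+e$ is interior and is not on $P$. It is a neighbor of $a+e\in P$, and therefore
$$\sum_{b\sim z+e}J(z+e,b)\ge\mu W_0-o(1)>0.$$
By F3, the two patterns differ at $z+e$. Hence $z+e\in Z$.

Apply the claim to $z+e$. The straight pixel that it flanks is its only neighbor at which $w$ is small, so this pixel is $a+e$. The direction of $P$ there is again $e$, and we can repeat the argument. Starting from a maximum point $z\in Z$, we obtain $z,z+e,\dots,z+999e\in Z$. This contradicts the assumption on $Z$. $\square$

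For an induced path $Q$, let $f(Q)$ be the number of distinct corrupted pixels that are flanks of $Q$. The number of induced paths with $n$ steps can grow faster than $2^n$, but the flanks make up the difference.

**Lemma 6.** *For every $a_0\in\mathcal N$ and $n\ge1$,*
$$\sum_Q2^{-n-f(Q)/2}\le3\,(0.99)^n,$$
*where the sum is over the induced paths $Q=(a_0,\dots,a_n)$ in $\mathcal N$.*

*Proof.* Suppose $a_0,\dots,a_i$ have been chosen, with $i\ge1$. Consider the two lattice neighbors of $a_i$ perpendicular to the last step. Call such a point *open* if it lies in $\mathcal N$ and is neither equal nor adjacent to any of $a_0,\dots,a_{i-1}$. Let $j\in\{0,1,2\}$ be the number of open points.

The path can turn only onto an open point. If it goes straight, the open points become flanks that have not occurred before. Give weight $1/2$ to the first step and to each turn, and weight $2^{-1-j/2}$ to a straight step. The product of the weights along $Q$ is then at least $2^{-n-f(Q)/2}$.

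If the last step was a turn, one of the two points is adjacent to $a_{i-2}$, and so $j\le1$. Put $V=1$ for a path whose last step was a turn, and $V=11/8$ for any other path. The sum, over the possible next steps, of the step weight times the new value of $V$ is at most
$$\frac j2+\frac{11}{16}\,2^{-j/2}.$$
For $j\le1$ this is less than $0.99$. For $j=2$ it equals $43/32<0.99\cdot\frac{11}{8}$. In every case it is at most $0.99$ times the current value of $V$. Since $V\ge1$, the total weight of the paths with $n$ steps is at most $4\cdot\frac12\cdot\frac{11}8\,(0.99)^{n-1}\le3\,(0.99)^n$. $\square$

Decrease $\delta_1$ so that $\delta_1<1$ and $4\psi(\delta_1)<1$, and put $\delta=\delta_1/2$. A path is *flat* for $u$ if it lies in $\mathcal N$ and the values of $u$ on it differ by at most $\delta$. A pixel $z$ is *crossed* at scale $L$ if some solution on $B_{3L}(z)$ has a flat path from $B_L(z)$ to $\Omega\setminus B_{2L}(z)$.

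**Lemma 7.** *The probability that $z$ is crossed at scale $L$ tends to $0$ as $L\to\infty$.*

*Proof.* We may assume that $\Omega$ has diameter greater than $L$. Put $D=\lfloor\sqrt L\rfloor$. Let $\mathcal G$ be the event that, for every $b\in B_{3L}(z)$, any two solutions on $B_D(b)$ differ by at most $\delta_1$ at $b$. By Lemma 4, $\mathbb P(\mathcal G)\to1$.

Suppose $z$ is crossed, with solution $u$. Stop the flat path when it first leaves $B_{2L}(z)$, and take a shortest path between its ends within its own set of pixels. This gives an induced flat path $\Gamma\subset B_{2L+1}(z)$ whose ends are at distance greater than $L$. We distinguish two cases.

(i) *The solution $u$ takes the value $0$ or $1$ on $\Gamma$.* If it takes the value $1$, then $u\ge1-\delta>0$ and $\xi_u\ge-4\psi(\delta)>-1$ on $\Gamma$. By (2), $\Gamma$ consists of salt. Likewise, if $u$ takes the value $0$, then $\Gamma$ consists of pepper.

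The critical probability of site percolation on $\mathbb Z^2$ exceeds $1/2$ [4]. Below the critical probability, the chance that a given site is connected to distance $L$ decays exponentially in $L$ [16]. So this case has probability at most $CL^2e^{-cL}$.

(ii) *We have $0<u<1$ on $\Gamma$.* Then the values of $u$ on $\Gamma$ lie in
$$I_j=[j\delta,(j+2)\delta]\cap(0,1)$$
for some integer $0\le j\le1/\delta$. Choose $q\in\Gamma$ at distance at least $\lfloor L/2\rfloor$ from both ends. For $1\le r\le L/2$, follow $\Gamma$ from $q$ in both directions until it first reaches the rim of $B_r(q)$. This gives a crosscut $\Gamma_r$ with $n_r$ steps, where $2r\le n_r\le(2r+1)^2$.

For large $L$ there is an $r$ with $L/4\le r\le L/2-D-1$ and
$$n_{r+D+1}\le1.001\,n_r .$$
Otherwise $n_r$ would grow by a factor exponential in $\sqrt L$ over this range. Put $Q=\Gamma_r$, $P=\Gamma_{r+D+1}$ and $n=n_r$, so that $n\ge L/2$.

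Now fix a possible choice of $(q,r,j,P)$; it determines $Q$ and $n$. Let $\mathcal E$ be the event that $\mathcal G$ holds and that some solution on $B_{3L}(z)$ maps $P$ into $I_j$. We claim that
$$\mathbb P(\mathcal E)\le2^{-n-f(Q)/2+n/1000}. \tag{5}$$

One side of $Q$ has at least $f(Q)/2$, and at most $n$, corrupted flanks. Divide them into $1000$ classes according to the sum of their two coordinates modulo $1000$, and discard a smallest class. The remaining set $Z$ does not contain $1000$ consecutive pixels of a row or column, and
$$|Z|\ge f(Q)/2-n/1000 .$$
The set $Z$ is not random, and $Q\cup Z\subset B_r(q)$.

Suppose two patterns in $\mathcal E$ agree outside $Q\cup Z$, and let $u,v$ be corresponding solutions. Then $0<u,v<1$ and $|u-v|\le\delta_1$ on $P$. Let $b$ be on the rim of $B_{r+D+1}(q)$. The window $B_D(b)$ lies in $B_{3L}(z)$ and misses $Q\cup Z$. So $u$ and $v$ are solutions on it for the same noise, and $\mathcal G$ gives $|u_b-v_b|\le\delta_1$. By Lemma 5, the two patterns are equal. Hence $\mathbb P(\mathcal E)\le2^{-|Q|-|Z|}$, which proves (5).

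There are $O(L^5)$ choices for $q$, $r$, $j$ and the first pixel of $Q$. The path $P$ extends $Q$ by at most $n/1000$ steps in total, so there are at most $(n+1)^2\,3^{n/1000}$ choices of $P$ for a given $Q$. By (5) and Lemma 6, the probability that $\mathcal G$ holds and case (ii) occurs is at most
$$CL^5\sum_{n\ge L/2}(n+1)^2\big(0.99\cdot6^{1/1000}\big)^n .$$
This tends to $0$, because $0.99\cdot6^{1/1000}<0.992$. $\square$

### 3.3 Contraction

From now on, call a node $z$ *good* if $B_L(z)$ contains an anchor and $z$ is not crossed at scale $L$. This depends only on the noise in $B_{3L}(z)$. By Lemmas 3 and 7, we can fix $L$ so that every node with $B_L(z)\ne\Omega$ is bad with probability at most $\varepsilon_0$.

**Lemma 8.** *There is a constant $0<\kappa<1$ such that, if $z$ is good, any two solutions on $B_{3L}(z)$ satisfy*
$$\max_{B_L(z)}w\le\kappa\max_{B_{3L}(z)}w^+ .$$

*Proof.* Let $W$ be the maximum on the right. Put $m=(4L+3)^2$ and $\eta=\delta/m$. Call an edge $\{a,b\}$ *stiff* if $a,b\in\mathcal N$ and $|u_a-u_b|<\eta$. Let $U$ consist of $B_L(z)$ and all pixels that can be reached from it along stiff edges.

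A path of stiff edges in $B_{2L+1}(z)$ is flat. Since $z$ is not crossed, it follows that $U\subset B_{2L}(z)$. The set $U$ is connected, and by Lemma 3 it contains a pixel with $w\le0$.

Let $t_1>t_2>\cdots$ be the values of $w$ on $U$. If $t_i>0$, sum F3 over $S=\{a\in U:w_a\ge t_i\}$. At least one edge goes from $S$ to $U\setminus S$, and each such edge contributes at least $\mu(t_i-t_{i+1})$. An edge from $a\in S$ to $b\notin U$ contributes a negative amount only if $w_b>w_a>0$. In that case both ends are corrupted and the edge is not stiff, so F2 gives $J(a,b)\ge-K_\eta(W-t_i)$. Therefore
$$\mu(t_i-t_{i+1})\le4mK_\eta(W-t_i).$$
With $\rho=1+4mK_\eta/\mu$, this reads $W-t_{i+1}\le\rho\,(W-t_i)$. A nonpositive value is reached in at most $m$ steps, so $W\le\rho^m(W-t_1)$. Take $\kappa=1-\rho^{-m}$. $\square$

**Theorem 9.** *Assume A1 and A2. There are $c,C,\delta>0$, depending only on $\beta\varphi'$, such that the following hold for all $M$, $N$, $\mathcal N$ and clean values, every pixel $a$, and every $r\ge0$.*

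(i) $\mathbb E\,\Lambda_r(a)\le Ce^{-cr}$.

(ii) *With probability at least $1-Ce^{-cr}$, there is no path of corrupted pixels from $a$ to $\Omega\setminus B_r(a)$ on which a minimizer of (1) varies by at most $\delta$.*

*Proof.* We may assume $r\ge16L$ and $B_r(a)\ne\Omega$. Let $z_0$ be the node of $a$, and put $n=\lfloor r/(4L)\rfloor$. We work on the event of Lemma 2, which has probability at least $1-2^{-n}$.

A path as in (ii) has diameter greater than $4L$. So every node whose cell it visits is crossed, and its chain consists of more than $n$ bad nodes. This is excluded, and (ii) follows.

For (i), let $u,v$ be solutions on $B_r(a)$ with $w_a>0$, and let $\Delta$ be the denominator in (3). By Lemma 1, $|w|\le\Delta$ everywhere. Let $W(z)$ be the maximum of $w$ on the cell of $z$. Draw an arrow from $z$ to a node $z'$ at distance at most $3L$ if
$$z\text{ is bad and }W(z')\ge W(z),\qquad\text{or}\qquad z\text{ is good and }\kappa W(z')\ge W(z).$$
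Since $W(z_0)>0$, the value of $W$ is positive and nondecreasing along every route of arrows from $z_0$.

We claim that some route from $z_0$ reaches a node $z$ with $B_{3L}(z)\not\subset B_r(a)$. Suppose not, and let $W^*$ be the largest value of $W$ at a reachable node. Every reachable node with $W=W^*$ is bad, since otherwise Lemma 8 gives an arrow to a larger value. From the cell of such a node, Lemma 1 gives a path to $\Omega\setminus B_r(a)$ on which $w\ge W^*$. By induction along this path, all its nodes are reachable, have $W=W^*$, and are bad. The cell of the last one is not contained in $B_r(a)$, a contradiction.

A shortest route as in the claim is a chain. It has more than $(r-4L)/(3L)\ge n$ steps, and at least $n/2$ of its first $n$ nodes are good. Hence $w_a\le W(z_0)\le\kappa^{n/2}\Delta$. The same bound holds for $-w_a$ by symmetry. Since $\Lambda_r(a)\le1$ always, we obtain
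$$\mathbb E\,\Lambda_r(a)\le\kappa^{n/2}+2^{-n}. \qquad\square$$

In particular, suppose $\mathcal N\neq\Omega$ and a pixel is restored from its window of radius $r$ alone, with arbitrary admissible values outside. Then its expected distance from $\hat x_a$ is at most $Ce^{-cr}$.

## 4 Algorithm for Minimizing (1)

In this section we assume $\mathcal N\ne\Omega$, so that $\hat x$ is unique. The list of corrupted pixels is given. An *operation* is an arithmetic operation or comparison on real numbers, or an evaluation of $\varphi$.

Following the idea of overlapping Schwarz methods, we replace the single pixel of the relaxation by a window. Each window problem needs only a fixed improvement in accuracy, and the cost of this must not grow as the accuracy increases. We use the proximity argument of Hochbaum and Shanthikumar [13].

**Lemma 10.** *Let $v$ be the solution on $B_r(a)$ with given admissible outside values. Suppose we know a vector $u$ with $|u-v|\le3\tau$ on $B_r(a)\cap\mathcal N$, where $\tau>0$. Then $v$ can be computed on the window with error at most $\tau/8$ in $O((r+1)^{12})$ operations, independently of $\tau$.*

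*Proof.* Let $m=|B_r(a)\cap\mathcal N|$, which we may assume is positive, and put $h=\tau/(8m)$. Let $\tilde v$ minimize $F$ when each of the $m$ unknowns is restricted to its grid $u_b+h\mathbb Z$. We show that $\|\tilde v-v\|_\infty\le mh$.

Suppose $\max(\tilde v-v)>mh$. Then the positive values of $\tilde v-v$, together with $0$, have a gap longer than $h$. Let $S$ be the set of pixels above this gap. We have
$$F(\tilde v-h\mathbf 1_S)+F(v+h\mathbf 1_S)\le F(\tilde v)+F(v).$$
Indeed, in each convex term of $F$, the two arguments either stay fixed or move to points between their old positions with the same sum. Since $F(\tilde v-h\mathbf 1_S)\ge F(\tilde v)$, we get $F(v+h\mathbf 1_S)\le F(v)$. This contradicts the uniqueness of $v$. The lower bound is proved in the same way.

Consequently it suffices to minimize over the values $u_b+hj_b$ with integers $|j_b|\le25m$. The objective is a sum of functions of single labels $j_b$ and of convex functions of differences of labels. Such a problem, with $m$ variables and $\ell$ consecutive labels, reduces to one minimum cut in a graph with $O(m\ell)$ vertices [1, 14]. A minimum cut takes a number of operations cubic in the number of vertices [12]. Here this is $O(m^6)$, and $m\le(2r+1)^2$. $\square$

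The radius is chosen by comparing an upper and a lower solution. The algorithm needs none of the constants of §3.

**Algorithm W (Relaxation over Adaptive Windows)**

1. Set $u=y$ on the clean pixels, $u=1/2$ on $\mathcal N$, and $\tau=1/2$.

2. Define $g^-=\max(u-\tau,0)$ and $g^+=\min(u+\tau,1)$ on $\mathcal N$, and $g^\pm=y$ elsewhere.

3. For each $a\in\mathcal N$, do the following for $r=0,1,2,\dots$

   (a) Let $v^\pm$ be the solutions on $B_r(a)$ with outside values $g^\pm$. Use Lemma 10 to compute approximations $\tilde v_a^\pm$ of $v_a^\pm$ with error at most $\tau/8$.

   (b) If $\tilde v_a^+-\tilde v_a^-\le3\tau/4$, set $u_a'=(\tilde v_a^++\tilde v_a^-)/2$ and go to the next pixel.

4. Replace $u$ by $u'$ on $\mathcal N$, and $\tau$ by $\tau/2$. Stop if $\tau\le\varepsilon$. Otherwise return to Step 2.

For $r=0$, the problem in Step 3(a) is the one-pixel problem of [6].

**Theorem 11.** *Assume A1, A2 and $\emptyset\ne\mathcal N\ne\Omega$. For every noise pattern and every $0<\varepsilon<1/2$, Algorithm W returns $u$ with $\|u-\hat x\|_\infty\le\varepsilon$. It uses at most $T\log_2(1/\varepsilon)$ operations, where the random variable $T$ does not depend on $\varepsilon$ and satisfies*
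$$\mathbb E\,T\le C|\mathcal N|,\qquad\operatorname{Var}T\le C|\mathcal N|.$$
*The constant $C$ depends only on $\beta\varphi'$.*

*Proof.* We show by induction that $\|u-\hat x\|_\infty\le\tau$ at the start of each sweep. This holds initially. If it holds at the start of a sweep, then $g^\pm$ are admissible, $g^-\le\hat x\le g^+$, and $g^+-g^-\le2\tau$. By Lemma 1, or by uniqueness if the window is $\Omega$,
$$v^-\le\hat x\le v^+,\qquad |v^\pm-\hat x|\le2\tau .$$
Hence $|v^\pm-u|\le3\tau$, and Lemma 10 applies. Moreover, $\hat x_a$ lies in $[\tilde v_a^--\tau/8,\ \tilde v_a^++\tau/8]$. When the test in Step 3(b) succeeds, this interval has length at most $\tau$ and midpoint $u_a'$. So $|u_a'-\hat x_a|\le\tau/2$, as required.

Let $R_a$ be the least $r$ with $\Lambda_r(a)\le1/4$. It is finite and is the same in all sweeps. At $r=R_a$ we have $v_a^+-v_a^-\le\tau/2$, so the test succeeds at this radius at the latest. One sweep therefore costs at most
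$$T=C_2\sum_{a\in\mathcal N}(R_a+1)^{13}$$
operations, where $C_2$ is an absolute constant. There are at most $\log_2(1/\varepsilon)$ sweeps. By Theorem 9 and Markov's inequality,
$$\mathbb P(R_a>r)\le4Ce^{-cr}. \tag{6}$$
This gives the bound on $\mathbb E\,T$.

For the variance, let $a,b$ be at distance $d$, and put $s=\lfloor d/2\rfloor$. The variables $\min(R_a,s)$ and $\min(R_b,s)$ depend on the noise in disjoint windows, so they are independent. By (6), replacing $R_a$ with $\min(R_a,s)$ changes $(R_a+1)^{13}$ by a variable whose $L^2$ norm is exponentially small in $d$. The covariance of the terms for $a$ and $b$ is therefore exponentially small in $d$. Summing over $a$ and $b$ completes the proof. $\square$

By Chebyshev's inequality, the bound $O(|\mathcal N|\log(1/\varepsilon))$ also holds with probability $1-O(1/|\mathcal N|)$, for all $\varepsilon$ at once.

## 5 An Example

The average over the noise in Theorem 9 cannot be removed, even if every corrupted pixel has two clean neighbors.

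**Proposition 12.** *Let $\varphi(t)=|t|^\alpha$ with $1<\alpha<2$, and let $2\alpha\beta>1$. For each $r\ge1$ there are an image, a corrupted set and a pixel $a$ such that $\Lambda_r(a)=1$ with probability at least $2^{-2r-1}$.*

*Proof.* Let $\Omega$ have three rows and $2r+3$ columns, and let $\mathcal N$ be the middle row. Number its pixels $-r-1,\dots,r+1$, and let $a$ be pixel $0$. Give all clean pixels the value $0$. With probability $2^{-2r-1}$, all corrupted pixels of $B_r(a)$ are salt. Assume this event.

Define $t\in(0,1)$ by $2\psi(t)=1$. By (2), the admissible image $v$ that equals $t$ on $\mathcal N$ is a solution on $B_r(a)$. For $0<s<1-t$, let $u$ be the solution with the value $t+s$ at both ends of the row. Lemma 1 gives $0\le w\le s$, and uniqueness gives $w_{-i}=w_i$. For $|i|\le r$, (2) yields
$$\psi(w_{i+1}-w_i)-\psi(w_i-w_{i-1})=2\big(\psi(t+w_i)-\psi(t)\big)\in[0,\,2\psi'(t)s].$$
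Summing from $-i$ to $i$, we get $0\le\psi(w_{i+1}-w_i)\le(2r+1)\psi'(t)s$ for $0\le i\le r$. Therefore
$$w_0\ge s-Cr\,(rs)^{1/(\alpha-1)}.$$
Since $1/(\alpha-1)>1$, the ratio $w_0/s$ tends to $1$ as $s\to0$. $\square$

Thus no bound valid for all noise patterns gives any decay of $\Lambda_r(a)$. The example also shows that Theorem 9(i) is optimal up to the values of $c$ and $C$.

## 6 Conclusions

For exactly detected salt-and-pepper noise with equally likely salt and pepper, we have shown that the restoration phase is exponentially local. This holds for every image and every corrupted set, although the Hessian of the functional may be unbounded. It leads to a relaxation that gains one binary digit per sweep at a constant expected cost per pixel.

The constants produced by our proof are very large, and we have no bound that is uniform as $\alpha\to1$ or $\beta\to\infty$. We have not tested Algorithm W numerically. The proof uses the $\ell_1$ term, the planar four-neighbor lattice, and the symmetry between salt and pepper. It does not cover the functional without a data term, unequal proportions of salt and pepper, random-valued noise, or errors in detection.
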